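# Cycles in the Class Memorization Order of Random-Feature Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion models overfit some classes before others, and recent theory attributes this order to a hierarchy of class properties led by variance. We show how far such a hierarchy can extend. We study a wide tanh random-feature model trained on Gaussian mixtures at low noise, with many samples per dimension. A class counts as memorized when its test error climbs back to its initial value.

In this regime the memorization order need not be transitive. Isotropic classes trained in pairs realize every tournament, although with small margins. With anisotropy the margins become large: we construct three classes, identical up to orthogonal transformations, such that in pairwise training each is memorized at least 15 times sooner than the next, around a cycle. An arbitrary ranking can also be prescribed for every subset of classes at once. The anisotropic examples use covariance eigenvalues below dimension/sample size, and this scale is sharp for linearly independent centroids.

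For well-conditioned classes sharing a centroid and a total variance, we derive a sum rule for the memorization times. It implies that no rebalancing postpones the first memorization beyond the single-class time, to leading order. The proofs do not assume Gaussian equivalence.

## 1 Introduction

Early stopping protects diffusion models because generalization precedes memorization during training [2, 3]. When a dataset has several classes, the protection ends with the first class to be memorized. It is therefore useful to know which class that will be.

Nicoletti, Ma, Ventura, Saglietti and Sarao Mannelli [1] study this question for a random-feature (RF) score model trained on two isotropic Gaussian classes. Their semi-analytical learning curves indicate a hierarchy. Larger variance brings memorization forward, centroid norm matters less, and imbalance can reverse the order. They find similar trends in U-Nets trained on pairs of Fashion MNIST classes. They also point to multi-class data, anisotropic data and rebalancing as directions for extension.

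Any ranking by class properties presupposes that pairwise comparisons are consistent. If A precedes B and B precedes C, then A should precede C. Every Fashion MNIST pair in [1] contains the same reference class, so those experiments cannot detect a failure of this property.

We ask: *Is there any property of a single class that predicts the memorization order? How much can rebalancing achieve?* Our answers concern the RF model of [1] and its test-error criterion, at large width, low noise and many samples per dimension.

- **There is no exact hierarchy, even for isotropic classes.** Every tournament occurs as the outcome of balanced pairwise training (Result 1).
- **With anisotropy, there is no approximate hierarchy either.** Any system of rankings on subsets of classes occurs. At the baseline variance and centroids of [1], there is a cycle with a factor of at least 15 at each step (Result 2).
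- **We locate the boundary.** For linearly independent centroids, a leading-order hierarchy exists when all covariance eigenvalues are well above dimension/sample size (Result 3).
- **Rebalancing has a ceiling.** For well-conditioned classes with a common centroid and variance, the memorization times obey a sum rule. The resulting ceiling is attained exactly at A-optimal experimental designs (Result 4).

Appendix B reviews earlier work, and Appendices C–F contain the proofs.

## 2 Problem Formulation

**Data Distribution.** Class $c\in\{1,\dots,C\}$ is a Gaussian $\mathcal N(m_c,\Sigma_c)$ on $\mathbb R^N$, with $\Sigma_c$ positive definite and $\|\Sigma_c\|$ bounded. We assume that the limits

$$\sigma_c^2=\lim \tfrac1N\operatorname{Tr}\Sigma_c>0,\qquad r_{cd}=\lim\tfrac1N\, m_c\cdot m_d$$

exist, and call $\sigma_c^2$ the *variance* of the class. Classes are *congruent* if they are images of one another under orthogonal maps.

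A training run uses a subset $S$ of the classes and positive weights $b_c$ summing to one. It draws $M$ independent samples $x_\nu$, of which $M_c=b_cM$ come from class $c$. The run is *balanced* if the weights are equal.

**Score Parameterization.** At diffusion time $t$, a sample $x_0$ becomes $x=e^{-t}x_0+\sqrt\Delta\,\xi$, where $\Delta=1-e^{-2t}$ and $\xi\sim\mathcal N(0,I)$. Put $\chi=M/N$ and $\chi_p=P/N$. The model is

$$s(x)=A\psi(x),\qquad \psi(x)=\chi_p^{-1/2}\,\phi(Wx/\sqrt N),\qquad\phi=\tanh,$$

where $W\in\mathbb R^{P\times N}$ has fixed, independent standard Gaussian entries.

**Training Dynamics.** Let $\hat{\mathbb E}$ average over the training samples and the noise. Set $U=\hat{\mathbb E}[\psi\psi^\top]$ and $V=\hat{\mathbb E}[\psi\xi^\top]$. Gradient flow on the denoising loss, started from $A=0$, gives

$$\sqrt\Delta\,s_\tau(x)=-V^\top f_\tau(U)\psi(x),\qquad f_\tau(\lambda)=\int_0^\tau e^{-\lambda u}\,du .$$

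This is the flow of [1], with training time multiplied by $2\chi_p$.

**Learning Times.** The test error of class $c$ is $\mathcal E_c(\tau)=\frac1N\mathbb E_c\|\sqrt\Delta\,s_\tau(x)+\xi\|^2$, so $\mathcal E_c(0)=1$. We train up to a horizon $T$. The generalization time $\tau_g^{(c)}$ is any minimizer of $\mathcal E_c$ on $[0,T]$, and the memorization time is

$$\tau_m^{(c)}=\max\{\tau\le T:\ \mathcal E_c(\tau)\le1\}.$$

For a curve that returns to 1 exactly once, within the horizon, these are the definitions of [1]. We take $T=T_0\chi$, except in Result 2, where $T=T_0/\varepsilon$. Here $T_0$ is any sufficiently large constant.

**High-Dimensional Asymptotics.** Fix the classes, $\chi$ and $T$. An event holds *typically* if

$$\lim_{t\to0}\ \liminf_{\chi_p\to\infty}\ \liminf_{N\to\infty}\ \Pr(\text{event})=1 .$$

Such an event holds with any prescribed confidence in the proportional limit, at a fixed small $t$ and a fixed large $\chi_p$. In the Results, $o(1)$ refers to $\chi\to\infty$.

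**Learning Curves.** Let $\mu\sim\mathcal N(0,(r_{cd}))$ and $z\sim\mathcal N(0,1)$, and put $g_c(u)=\mathbb E_z\phi'(u+\sigma_cz)$. Define

$$K_{cd}=\mathbb E[g_c(\mu_c)g_d(\mu_d)],\qquad h_c^2=\mathbb E\big[\operatorname{Var}_z\phi(\mu_c+\sigma_cz)-\sigma_c^2g_c(\mu_c)^2\big],\qquad \eta_c=\frac{h_c^2}{\chi}.$$

The matrix $K$ measures how much the classes share features. The number $h_c^2$ is the energy of the nonlinear part of the features, and is positive because $\phi$ is not affine. Let $\hat\Sigma_c=M_c^{-1}\sum_{\nu\in c}(x_\nu-m_c)(x_\nu-m_c)^\top$.

**Lemma 1 (Reduced dynamics).** *Let the $N\times N$ matrices $L_c,R_c$ start from zero and solve*

$$\dot L_c=\sum_{d\in S}K_{cd}\,b_d\,(I-R_d\hat\Sigma_d),\qquad \dot R_c=\dot L_c-\eta_cR_c. \tag{1}$$

*For every $\delta>0$, typically $(\mathcal E_c-1)/\Delta$ is uniformly within $\delta$ on $[0,T]$ of*

$$e_c(\tau)=\tfrac1N\big(\|L_c\Sigma_c^{1/2}\|_F^2-2\operatorname{Tr}L_c\big). \tag{2}$$

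*The same holds for the training error of class $c$, with $R_c\hat\Sigma_c^{1/2}$ in place of $L_c\Sigma_c^{1/2}$.*

The matrix $-L_c$ is the slope of the learned score on fresh data from class $c$. The difference $L_c-R_c$ describes corrections stored at individual training samples.

## 3 Characterization of the Memorization Order

We first construct cycles among isotropic classes, and then enlarge them using anisotropy. We next identify when a hierarchy survives, and finish with rebalancing.

### 3.1 Cycles Among Isotropic Classes

A *tournament* chooses a winner from each pair of classes.

**Result 1 (Every Tournament Occurs).** *Fix a tournament on $C$ classes. For every sufficiently large $\chi$, there are isotropic classes, with distinct variances and linearly independent centroids of norm $\Theta(\sqrt N)$, such that typically the winner of each pair is memorized strictly first in the balanced run on that pair.*

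Each run lies in the binary isotropic model of [1]. A real-valued descriptor of a class always induces a transitive order. Hence no descriptor predicts every pairwise outcome in that model.

The construction trades variance against centroid norm until the classes almost tie. The angle between two centroids then decides their order. The gaps are of order one while the times are of order $\chi$, so the relative margins are small.

### 3.2 Large Cycles and Arbitrary Rankings

Call a coordinate *quiet* for a class if its variance there is of order $\varepsilon\ll1/\chi$, and *loud* if that variance is of order one. Nearly constant background pixels are a natural example of quiet coordinates.

Along a quiet coordinate the learned slope grows linearly in training time. Since features are shared, it grows more slowly when another class in the run is loud there. The identity of the other classes therefore determines which coordinates dominate the test error.

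**Result 2 (Every System of Rankings Occurs).** *Let $\varepsilon=\varepsilon(\chi)$ satisfy $\chi^{-2}\ll\varepsilon\ll\chi^{-1}$. Choose an arbitrary ranking of each subset $S$ with $|S|\ge2$. For each statement below and all large $\chi$, there are classes with smallest covariance eigenvalue $\Theta(\varepsilon)$ for which it typically holds.*

- ***(a) Congruent classes.*** *Fix $\sigma^2,r>0$. The classes are congruent, with variance $\sigma^2$ and orthogonal centroids of norm $\sqrt{rN}$. In the balanced run on every $S$, both the generalization times and the memorization times follow the ranking chosen for $S$, with consecutive ratios bounded away from 1.*
- ***(b) A large cycle.*** *Three classes are congruent, with variance $1/2$ and orthogonal centroids of norm $\sqrt N$. For every $c\in\mathbb Z/3$, the balanced run on $\{c,c+1\}$ has*
$$\tau_m^{(c+1)}\ge15\,\tau_m^{(c)},\qquad \tau_g^{(c+1)}\ge15\,\tau_g^{(c)} .$$
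- ***(c) Unbounded margins.*** *Fix any variances $\sigma_c^2$, any weights for each $S$, and any $Q>1$. The classes are centered and have these variances. On every $S$, both times follow the chosen ranking, with consecutive ratios at least $Q$.*

*In every case, the quiet coordinates can be confined to an arbitrarily small fixed fraction of all coordinates.*

Part (b) uses the symmetric baseline of [1, Fig. 3]. The three classes agree in variance, centroid norm, centroid angles, sample size and covariance spectrum. Their covariances differ only on three equal blocks of coordinates, shown below with $\zeta=10^{-4}$.

| | Block 1 | Block 2 | Block 3 |
|---|---|---|---|
| Class 1 | $\varepsilon$ | loud | $\zeta\varepsilon$ |
| Class 2 | $\zeta\varepsilon$ | $\varepsilon$ | loud |
| Class 3 | loud | $\zeta\varepsilon$ | $\varepsilon$ |

The cycle also appears in the gap between test and training error. In (a) and (b), at any time of order $1/\varepsilon$, the gaps of the classes in a run are asymptotically inversely proportional to their memorization times.

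Part (a) shows in particular that adding a third class can reverse the order of two others. Knowing the order on every proper subset of the classes places no restriction on the order for the full set.

### 3.3 When a Hierarchy Exists

**Result 3 (The Hierarchy Above the Threshold).** *Fix the variances, the weights and a positive definite matrix $(r_{cd})$. Suppose that $\Sigma_c\succeq\lambda I$ for every class, with $\chi\lambda\to\infty$. Then, typically,*

$$\tau_m^{(c)}=(1+o(1))\,\chi/h_c^2 .$$

The leading term depends only on the variance and the centroid norm of class $c$, the two structural descriptors proposed in [1]. In this range they remain sufficient for any number of anisotropic classes, and the relative margins in Result 1 must vanish as $\chi$ grows.

Results 2(b) and 3 can be applied to the same centroids, variances and weights. Cycles with a fixed ratio above 1 are impossible when the smallest eigenvalue is $\gg N/M$. They exist when it is $\ll N/M$, however slowly $\chi\varepsilon$ tends to zero.

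### 3.4 The Limits of Rebalancing

Classes with the same centroid and variance interact at leading order even without quiet coordinates. Let their covariances be independent of $\chi$, with eigenvalues bounded away from zero. They need not commute. Write $h$ for the common value of $h_c$, and put

$$\Sigma_b=\sum_cb_c\Sigma_c,\qquad \Phi(b)=\lim\tfrac1N\operatorname{Tr}\Sigma_b^{-1},\qquad \omega_c=\lim\frac{\operatorname{Tr}(\Sigma_c\Sigma_b^{-2})}{\operatorname{Tr}\Sigma_b^{-1}} .$$

We assume that these limits exist for all $b$.

**Result 4 (The Sum Rule).** *In this setting, typically $h^2\tau_m^{(c)}/\chi=\theta_c+o(1)$, where $\theta_c=\max(2/\omega_c-1,\,0)$. A class trained alone has $\theta_c=1$.*

- ***(a) Sum rule.*** *If all $\theta_c$ are positive, then*
$$\sum_{c\in S}\frac{b_c}{1+\theta_c}=\frac12 . \tag{3}$$
- ***(b) Ceiling.*** *Every choice of weights has $\min_c\theta_c\le1$. Equality holds if and only if all $\theta_c$ coincide, and this happens if and only if $b$ minimizes $\Phi$ over the simplex.*
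- ***(c) Converse.*** *For every $S$ with $|S|\ge2$, choose positive numbers $(\theta_c^S)_{c\in S}$ satisfying (3) with equal weights. One family of centered congruent classes realizes all these numbers in its balanced runs, to any prescribed accuracy.*

For a balanced pair, (3) says that $\theta_1\theta_2=1$. One class is delayed by exactly the factor by which the other is brought forward.

Minimizing $\operatorname{Tr}\Sigma_b^{-1}$ is the A-optimal design problem of statistics [13]. Rebalancing can therefore equalize the memorization times precisely when some A-optimal design gives positive weight to every class.

## 4 Conclusions

In the regime studied here, the memorization order depends on the whole training set. Variance and centroid norm determine it to leading order for linearly independent centroids and covariance eigenvalues well above $N/M$. If the eigenvalues fall below that scale, or the centroids coincide, arbitrary rankings occur. Pairwise experiments then need not predict a multi-class run.

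Our analysis has three main limitations. It concerns frozen features and test errors, and makes no claim about copies among generated samples. It is asymptotic, with no explicit thresholds for $t$, $\chi$ or $\chi_p$; in particular, the noise is taken below the quiet variances. Finally, the examples are constructed, and they do not contradict the particular orders measured in [1]. We have run no experiments. Training U-Nets on all three pairs from a triple of image classes would test whether cycles occur in natural data.

# Appendices

## A Notation

We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius or Hilbert–Schmidt norm. Matrix error terms are measured in operator norm. For a run with $n=|S|$ classes, define

$$L=[L_1\cdots L_n],\qquad R=[R_1\cdots R_n],\qquad J=[b_1I\cdots b_nI],$$

$$\mathbf K=K\otimes I,\qquad D=\operatorname{diag}(b_c\hat\Sigma_c),\qquad \bar D=\operatorname{diag}(b_c\Sigma_c),\qquad \eta=\operatorname{diag}(\eta_cI).$$

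The matrix $\eta$ commutes with $D$ and $\bar D$. System (1) becomes

$$\dot L=(J-RD)\mathbf K,\qquad \dot R=\dot L-R\eta,\qquad\text{so that}\qquad L=R+\int_0^\tau R\,\eta. \tag{4}$$

The singular values of an $M_c\times N$ standard Gaussian matrix, with $M_c\ge N$, lie within $2\sqrt N$ of $\sqrt{M_c}$ with probability at least $1-2e^{-N/2}$ [14]. Hence, for large $\chi$ and with probability tending to one,

$$(1-\gamma)\Sigma_c\preceq\hat\Sigma_c\preceq(1+\gamma)\Sigma_c,\qquad\gamma=O(\chi^{-1/2}). \tag{5}$$

Appendices D–F work on this event, with $N$ large for each $\chi$. Their estimates on $e_c$ transfer to the RF model through Lemma 1, whose tolerance may depend on $\chi$. There are finitely many subsets, so the conclusions hold for all of them simultaneously.

## B Further related works

**Training dynamics.** RF learning curves for denoising score matching appear in [4], and the separation of training timescales in [2, 3]. Latourelle-Vigeant et al. [5] and Urfin et al. [6] analyze the lazy regime, including anisotropic covariances. Replacing a kernel by a linear part plus a sample-specific part goes back to El Karoui [7], and [5, 6] develop this picture for diffusion. Lemma 1 adapts that idea to non-centered mixtures. Our contribution concerns the orders that the coupled classes can produce.

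**Which data are memorized.** The closest work is [1]. Merger and Goldt [8] relate class-wise memorization to local coverage, and Aparicio Rodriguez et al. [9] find that common examples are memorized first. Both study generated samples, so their criteria differ from ours. Carlini et al. [10] show empirically that the privacy risk of an example in a classifier depends on the other training data. We know of no earlier construction of cyclic class memorization orders, or of the sum rule (3).

**Voting and design.** Results 1 and 2 are modeled on the realization theorems of McGarvey [11] and Saari [12] for elections, with coordinates playing the role of voters in Result 2. The convexity argument in Result 4(b) is the classical equivalence theorem for A-optimality [13].

## C The reduced dynamics

We prove Lemma 1. Until the last step, $t$ is fixed and small. Constants may depend on $t$, $T$, $\chi$ and the classes, but not on $N$ or $\chi_p\ge1$.

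**Operator form.** Let $\mathcal H$ be the $L^2$ space of pairs $(\nu,\xi)$ under $\hat{\mathbb E}$. Let $\mathcal H_c$ be the $L^2$ space of fresh pairs $(x_0,\xi)$ from class $c$. The kernel $\psi(x)\cdot\psi(x')$ defines operators $\mathcal K:\mathcal H\to\mathcal H$ and $\mathcal K_c:\mathcal H_c\to\mathcal H$. The map $a\mapsto a\cdot\xi$ defines isometries $\Xi$ and $\Xi_c$ from $\mathbb R^N$ into the two spaces.

If $\Psi u=\hat{\mathbb E}[\psi u]$, then $U=\Psi\Psi^*$, $\mathcal K=\Psi^*\Psi$ and $V=\Psi\Xi$. Consequently,

$$\mathcal E_c=\tfrac1N\|\mathcal T_c-\Xi_c^*\|_F^2,\qquad \mathcal T_c=\Xi^*f_\tau(\mathcal K)\mathcal K_c .$$

The training error of class $c$ is $\|\Xi^*e^{-\tau\mathcal K}\mathbf 1_c\|_F^2/(Nb_c)$, where $\mathbf 1_c$ restricts to that class.

**Linearizing the kernel.** Put $\kappa(p,p',q)=\mathbb E\,\phi(u)\phi(u')$, for centered Gaussians with variances $p,p'$ and covariance $q$. Over $W$, the kernel has variance at most $N^2/P$ and mean

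$$N\kappa\big(\|x\|^2/N,\ \|x'\|^2/N,\ x\cdot x'/N\big).$$

Gaussian integration by parts gives $\partial_q\kappa=\mathbb E\,\phi'(u)\phi'(u')$. It also bounds all derivatives of $\kappa$ up to order two on the convex set of covariance matrices, since $\phi$ has bounded derivatives.

Write a noised point of class $c$ as $x=e^{-t}m_c+y$, and set

$$q_{cd}=e^{-2t}\,m_c\cdot m_d/N,\qquad s_c=e^{-2t}\operatorname{Tr}\Sigma_c/N,\qquad p_c=q_{cc}+s_c+\Delta,$$

$$\tilde K_{cd}=\partial_q\kappa(p_c,p_d,q_{cd}),\qquad \tilde h_c^2=\kappa(p_c,p_c,q_{cc}+s_c)-\kappa(p_c,p_c,q_{cc})-s_c\tilde K_{cc}.$$

Like $K$, the matrix $\tilde K$ is a Gram matrix. As $N\to\infty$ and then $t\to0$, we have $\tilde K\to K$ and $\tilde h_c^2\to h_c^2>0$.

For independent points of classes $c$ and $d$, the arguments of $\kappa$ differ from $(p_c,p_d,q_{cd})$ by $O(N^{-1/2})$ in $L^4$. Taylor's formula gives

$$\kappa=\kappa_0+\tilde K_{cd}\,y\cdot y'/N+O_{L^2}(1/N).$$

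Here $\kappa_0$ collects the constant term and all other first-order terms. It is a function of $(x,c,d)$ plus a function of $(x',c,d)$, so its operator has rank at most $2n$.

Two noisings of the same training sample satisfy $y\cdot y'/N=s_c+O_{L^2}(N^{-1/2})$. For such a pair, the remainder in the last display is instead $\tilde h_c^2+O_{L^2}(N^{-1/2})$. These pairs have measure $1/M$.

Let $\mathcal K^0$ and $\mathcal K^0_c$ be the operators with kernel

$$k^0=\tilde K_{cd}\,y\cdot y'+N\tilde h_c^2\,\mathbf 1\{\nu=\nu'\},$$

where the indicator vanishes for fresh points. Then $\mathcal K^0\succeq0$, and $\|\mathcal K_c^0\|=O_P(1)$ because the covariances and sample covariances are bounded. We have shown that $\mathcal K-\mathcal K^0$ and $\mathcal K_c-\mathcal K_c^0$ both have the form

$$X_1+X_2,\qquad \operatorname{rank}X_1\le2n,\qquad\mathbb E\|X_2\|_F^2=O(N/\chi_p+1). \tag{6}$$

**Removing the errors.** The finite-rank term may have a large norm. We control it with the following consequence of the Eckart–Young theorem:

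$$\|X_1+X_2\|_F^2\le(\operatorname{rank}X_1)\,\|X_1+X_2\|^2+\|X_2\|_F^2 . \tag{7}$$

By the resolvent identity, $(I+\mathcal K)^{-1}-(I+\mathcal K^0)^{-1}$ has the form (6). Its norm is at most 1, so its squared Frobenius norm is $O_P(N/\chi_p+1)$.

Both $f_\tau(\lambda)$ and $e^{-\tau\lambda}$ are Lipschitz functions of $1/(1+\lambda)$. For $f_\tau$, the constant is uniform in $\tau\le T$, since $|f_\tau'(\lambda)|\le\min(\tau^2,\lambda^{-2})$. Lipschitz functions of self-adjoint operators are Lipschitz in Frobenius norm, as one sees by expanding in the two eigenbases. Therefore

$$\sup_{\tau\le T}\|f_\tau(\mathcal K)-f_\tau(\mathcal K^0)\|_F^2=O_P(N/\chi_p+1). \tag{8}$$

The same bound holds for $e^{-\tau\mathcal K}-e^{-\tau\mathcal K^0}$, uniformly on $[\tau_0,T]$ for each fixed $\tau_0>0$.

Next we bound $\|\mathcal T_c\|$. Let $\tilde U_c=\mathbb E_c[\psi\psi^\top]$ and $\tilde U=\sum_cb_c\tilde U_c$. Independence of the samples and $\|\psi\|^2\le N$ give $\mathbb E\|U-\tilde U\|_F^2\le N^2/M$. Integration by parts in $\xi$ gives $\|V\|\le\|W\|/\sqrt P=O_P(1)$. Using $f_\tau\le\tau$ and $\lambda f_\tau(\lambda)^2\le\tau$, we obtain

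$$\|\mathcal T_c\|^2=\|V^\top f_\tau(U)\tilde U_cf_\tau(U)V\|\le b_c^{-1}\|V\|^2\big(\tau+\tau^2\|U-\tilde U\|_F\big)=O_P(\sqrt N).$$

The operator $\mathcal T_c^0=\Xi^*f_\tau(\mathcal K^0)\mathcal K_c^0$ has norm $O_P(1)$, and

$$\mathcal T_c-\mathcal T_c^0=\Xi^*f_\tau(\mathcal K)(\mathcal K_c-\mathcal K_c^0)+\Xi^*\big(f_\tau(\mathcal K)-f_\tau(\mathcal K^0)\big)\mathcal K_c^0 .$$

Equations (6)–(8) now give $\sup_{\tau\le T}\frac1N\|\mathcal T_c-\mathcal T_c^0\|_F^2=O_P(\chi_p^{-1}+N^{-1/2})$. Thus the test errors may be computed with $k^0$.

The same is true of the training errors on $[\tau_0,T]$. For $\tau\le\tau_0$ we have

$$\|\Xi^*(I-e^{-\tau\mathcal K})\|^2\le\tau_0\|\Xi^*\mathcal K\Xi\|=O_P(\tau_0),$$

and likewise for $\mathcal K^0$. Letting $\tau_0\to0$ covers the whole interval.

**Solving the linearized flow.** With kernel $k^0$, the score is the unique solution, started from zero, of

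$$\partial_\tau s(x)=-\hat{\mathbb E}'\big[k^0(x,x')\,\big(s(x')+\xi'/\sqrt\Delta\big)\big].$$

Substitute $s=-L_cy$ at fresh points, and $s=-L_cy+(L_c-R_c)\,e^{-t}(x_\nu-m_c)$ at noisings of sample $\nu$. Averaging over the noise shows that the equation holds when

$$\dot L_c=\sum_d\tilde K_{cd}\,b_d\big(I-\Delta L_d-e^{-2t}R_d\hat\Sigma_d\big),\qquad \dot L_c-\dot R_c=(\tilde h_c^2/\chi)R_c .$$

The corresponding test error is

$$1+\frac\Delta N\Big(e^{-2t}\|L_c\Sigma_c^{1/2}\|_F^2+\Delta\|L_c\|_F^2-2\operatorname{Tr}L_c\Big).$$

The training error has $R_c\hat\Sigma_c^{1/2}$ in the first term. As $t\to0$, Grönwall's inequality gives (1) and (2), with errors uniform in large $N$. ∎

## D Well-conditioned classes

**Lemma 2.** *Suppose that $K$ is invertible and $\Sigma_c\succeq\lambda I$, with $\chi\lambda\to\infty$. For fixed $\delta>0$, uniformly on $\tau\in[\delta\chi,T_0\chi]$,*

$$L_c=\big((1+\eta_c\tau)I+o(1)\big)\hat\Sigma_c^{-1}.$$

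*Proof.* Put $\Omega=RD-J$ and $G=\mathbf KD+\eta$. By (4),

$$\dot\Omega=-\Omega G-J\eta,\qquad\Omega(0)=-J,\qquad LD=J(I+\tau\eta)+\Omega+\int_0^\tau\Omega\,\eta. \tag{9}$$

The matrix $\mathbf KD$ is conjugate, by $\mathbf K^{1/2}$, to the symmetric matrix $\mathbf K^{1/2}D\mathbf K^{1/2}$. The latter is at least $2c_0\lambda I$ for a constant $c_0>0$. Since $\|\eta\|=o(\lambda)$, Duhamel's formula and Grönwall's inequality give $\|e^{-\tau G}\|=O(e^{-c_0\lambda\tau})$.

Hence $\|\Omega\|=O(e^{-c_0\lambda\tau}+1/(\chi\lambda))$. The last two terms of (9) are therefore $o(1)$ on the stated interval. ∎

### D.1 Proof of Result 3

The vector $\mu$ has full support, and each $g_c$ is continuous and nonconstant. The variables $g_c(\mu_c)$ are thus linearly independent, so $K$ is invertible. Lemma 2 and (5) give

$$e_c(\tau)=\tfrac1N\operatorname{Tr}\Sigma_c^{-1}\,\big((\eta_c\tau)^2-1+o(1)\big)$$

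on $[\delta\chi,T_0\chi]$. The prefactor is bounded away from zero, so the last sign change occurs at $(1+o(1))/\eta_c$. ∎

### D.2 Proof of Result 1

**The next order.** Consider a balanced pair of isotropic classes whose parameters converge as $\chi\to\infty$, with invertible limiting $K$. Suppose that $h_c^2=h^2+O(1/\chi)$ for both classes. Put

$$\eta_0=h^2/\chi,\qquad x_c=\sigma_c^{-2},\qquad (z_1,z_2)=(x_1,x_2)K^{-1}.$$

The solution of (9) is $\Omega=\Omega_\infty-(J+\Omega_\infty)e^{-\tau G}$, where $\Omega_\infty=-J\eta G^{-1}$. For $\tau$ of order $\chi$, this gives

$$LD=(J+\Omega_\infty)(I+\tau\eta)-JG^{-1}\eta+O(\chi^{-2}).$$

By (5), $JG^{-1}=JD^{-1}\mathbf K^{-1}+O(1/\chi)=[z_1I\ \ z_2I]+O(\chi^{-1/2})$. Since $b_c=1/2$,

$$L_c=\big(u_cI+O(\chi^{-3/2})\big)\hat\Sigma_c^{-1},\qquad u_c=1+\eta_c\tau-2\eta_0z_c(2+\eta_c\tau).$$

By the Marchenko–Pastur law and (5), $\frac1N\operatorname{Tr}(\sigma_c^2\hat\Sigma_c^{-1})^k$ converges as $N\to\infty$ to a number $\ell_k=1+O(\chi^{-1/2})$, for $k=1,2$. These numbers are the same for both classes, because their sample sizes agree. Thus

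$$\sigma_c^2e_c=\ell_2u_c^2-2\ell_1u_c+O(\chi^{-3/2}).$$

Solving $u_c=2\ell_1/\ell_2$ gives $\tau_m^{(c)}=(2\ell_1/\ell_2-1)/\eta_c+6z_c+o(1)$. Hence

$$\tau_m^{(1)}-\tau_m^{(2)}=\chi\,(h_1^{-2}-h_2^{-2})+6\,\frac{(K_{22}+K_{12})x_1-(K_{11}+K_{12})x_2}{K_{11}K_{22}-K_{12}^2}+o(1). \tag{10}$$

**A curve of tied classes.** View $h_c^2$ as a smooth function of $x=\sigma_c^{-2}$ and $r=r_{cc}>0$, and fix $x_*>0$. At $x=x_*$ this function is positive, and it tends to zero as $r\to\infty$ because $\tanh$ saturates. Its $r$-derivative is therefore nonzero at some $r_*$.

The implicit function theorem gives a curve $r(x)$ through $(x_*,r_*)$ on which $h_c^2$ has a constant value $h^2$. Let $k_*$ and $k_*'$ be the value and the derivative of $K_{cc}$ along this curve at $x_*$.

For two classes with parameters $(x_*,r_*)$ and centroid cosine $\rho$, the Hermite expansion gives

$$K_{12}=k(\rho)=\sum_{l\ge0}a_l^2\Big(\frac{\rho\,r_*}{r_*+1/x_*}\Big)^l .$$

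Here $a_l$ are the normalized Hermite coefficients of the nonconstant function $z\mapsto\phi'(\sqrt{r_*+1/x_*}\,z)$. So $k$ is strictly increasing on $[0,1]$, and $k(1)=k_*$. Define

$$\Theta(\rho)=\frac{k(\rho)+k_*-x_*k_*'}{k_*^2-k(\rho)^2}.$$

As a function of $k(\rho)$, this is a ratio of polynomials of degrees one and two, so it is not constant on any interval. Choose $\rho_-,\rho_+\in(0,1/C)$ and a number $\Theta_0$ with $\Theta(\rho_-)<\Theta_0<\Theta(\rho_+)$.

**The construction.** Give class $i$ the inverse variance $x_i=x_*+i\delta$, for a small fixed $\delta>0$. By the implicit function theorem, choose $r_{ii}=r(x_i)+O(1/\chi)$ so that

$$h_i^{-2}=h^{-2}-6\Theta_0\,i\delta/\chi .$$

Give each pair a centroid cosine $\rho_{ij}\in\{\rho_-,\rho_+\}$. Every such cosine matrix is strictly diagonally dominant, so linearly independent centroids realize it. By (10), as $\chi\to\infty$ and then $\delta\to0$,

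$$\frac{\tau_m^{(i)}-\tau_m^{(j)}}{6\delta\,(i-j)}\longrightarrow\Theta(\rho_{ij})-\Theta_0 .$$

The sign of this limit can be chosen separately for every pair. Fixing $\delta$ small enough and then taking $\chi$ large proves the result. ∎

## E Classes with quiet coordinates

We use diagonal covariances. A small fixed fraction of the coordinates is special. Each special coordinate has one of finitely many types, consisting of a quiet set $F\subseteq\{1,\dots,C\}$ and multipliers $\zeta_c>0$ for $c\in F$. The types and their proportions do not depend on $\chi$.

Class $c$ has variance $\varepsilon\zeta_c$ on special coordinates with $c\in F$. On all other coordinates it has one common variance of order one, chosen to give the required $\sigma_c^2$. Centroids are supported outside the special coordinates.

The type proportions will be rational. We take the number of special coordinates to be a multiple of their common denominator, so that the proportions are exact. Write $\langle X\rangle_c$ for the limit of $1/N$ times the sum of $X$ over the coordinates where $c$ is quiet.

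**Lemma 3.** *Let $\chi^{-2}\ll\varepsilon\ll\chi^{-1}$, and put $j=|S\setminus F|$ at each special coordinate. Consider either of the following cases.*

1. *The run is balanced and $K=\alpha I+\beta\mathbf 1\mathbf 1^\top$, with $\alpha,\beta>0$. Set $a_c=(\beta+\alpha/n)\,w(j)$, where $w(j)=\alpha/(\alpha+j\beta)$.*
2. *The weights are arbitrary and $K=gg^\top$, with all $g_c>0$. Set $a_c=(b\cdot g)\,g_c\,\mathbf 1\{j=0\}$.*

*Then, uniformly for bounded $u\ge0$,*

$$\varepsilon\,e_c(u/\varepsilon)\longrightarrow u^2\langle\zeta_ca_c^2\rangle_c-2u\langle a_c\rangle_c .$$

*For the training error, the same limit holds without the quadratic term.*

*Proof.* **Linear growth.** Put $Y=RD^{1/2}$, $B=D^{1/2}\mathbf K^{1/2}$ and $H=BB^\top+\eta$. Then

$$\|H^{-1/2}B\|\le1,\qquad\|H^{-1}\|=O(\chi),\qquad\|H^{-1}\eta\|=O(1).$$

Equation (4) gives $\dot Y=J\mathbf K^{1/2}B^\top-YH$, so

$$Y=J\mathbf K^{1/2}B^\top H^{-1}(I-e^{-\tau H})=O(\sqrt\chi). \tag{11}$$

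Integrating $\dot L=J\mathbf K-YB\mathbf K^{1/2}$ and applying the Woodbury identity yields

$$L=\tau\mathcal A+J\mathbf K^{1/2}B^\top H^{-2}(I-e^{-\tau H})B\mathbf K^{1/2},$$

where

$$\mathcal A=J\mathbf K^{1/2}(I+Z)^{-1}\mathbf K^{1/2},\qquad Z=\mathbf K^{1/2}D\eta^{-1}\mathbf K^{1/2}.$$

Since $B\mathbf K^{1/2}D^{1/2}=H-\eta$, the bounds on $H$ give, for all $\tau$,

$$L-\tau\mathcal A=O(\chi),\qquad (L-\tau\mathcal A)D^{1/2}=O(\sqrt\chi).$$

By (5), the second bound also holds with $\bar D$ in place of $D$.

**Replacing the sample covariances.** Define $\bar Z$ and $\bar{\mathcal A}$ by replacing $D$ with $\bar D$. By (5), $(1-\gamma)\bar Z\preceq Z\preceq(1+\gamma)\bar Z$. Therefore

$$(I+Z)^{-1}-(I+\bar Z)^{-1}=(I+\bar Z)^{-1/2}\,O(\gamma)\,(I+\bar Z)^{-1/2}.$$

Also $\|(I+\bar Z)^{-1/2}\mathbf K^{1/2}\bar D^{1/2}\|\le\|\eta\|^{1/2}$. Hence $\mathcal A-\bar{\mathcal A}=O(\chi^{-1/2})$ and $(\mathcal A-\bar{\mathcal A})\bar D^{1/2}=O(1/\chi)$. At $\tau=u/\varepsilon$ we obtain

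$$\varepsilon L=u\bar{\mathcal A}+o(1),\qquad \sqrt\varepsilon\,L\bar D^{1/2}=\frac{u}{\sqrt\varepsilon}\,\bar{\mathcal A}\bar D^{1/2}+O\Big(\sqrt{\varepsilon\chi}+\frac1{\chi\sqrt\varepsilon}\Big). \tag{12}$$

The last error tends to zero by the assumptions on $\varepsilon$.

**Evaluating each coordinate.** The blocks of $\bar{\mathcal A}$ are diagonal. At a given coordinate, let $\Lambda$ be the $n\times n$ diagonal matrix formed by the entries of $\bar D\eta^{-1}$. Its entries tend to zero for quiet classes and are of order $\chi$ for loud classes.

In case 1, the row of slopes at this coordinate is $b^\top(K^{-1}+\Lambda)^{-1}$. By block inversion, the loud rows and columns of this inverse are $O(1/\chi)$. Its quiet block tends to the Schur complement of the loud block in $K$, which is

$$\alpha I+\frac{\alpha\beta}{\alpha+j\beta}\,\mathbf 1\mathbf 1^\top .$$

This matrix has size $n-j$. Its column sums, divided by $n$, equal $a_c$.

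In case 2, the row of slopes is $(b\cdot g)\,g^\top/(1+g^\top\Lambda g)$. It tends to $(b\cdot g)g^\top$ if all classes in $S$ are quiet, and is $O(1/\chi)$ otherwise.

In both cases, the coordinates where $c$ is loud contribute $O(1/(\varepsilon\chi^2))=o(1)$ to the rescaled quadratic term. Substituting (12) into (2) proves the first claim. The claim for the training error follows from (11) and $\varepsilon\chi\to0$. ∎

Whenever $\langle a_c\rangle_c>0$, the limit is a strictly convex parabola. Thus, typically,

$$\tau_m^{(c)}=\frac{2+o(1)}{\varepsilon}\,\frac{\langle a_c\rangle_c}{\langle\zeta_ca_c^2\rangle_c},\qquad\tau_g^{(c)}=\big(\tfrac12+o(1)\big)\,\tau_m^{(c)}. \tag{13}$$

The rescaled gap between test and training error tends to $u^2\langle\zeta_ca_c^2\rangle_c$. In the next two constructions, $\langle a_c\rangle_c$ is common to all classes in a run. This proves the inverse proportionality stated in Section 3.2.

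### E.1 Proof of Result 2(a)

The variables $\mu_c$ are independent and identically distributed, and the functions $g_c$ coincide. Case 1 applies, with $\alpha=\operatorname{Var}g_1(\mu_1)>0$ and $\beta=(\mathbb E\,g_1(\mu_1))^2>0$.

We describe the type proportions as a probability law. Let $F$ be a uniformly random subset of the classes. Given $F$, let each $\zeta_c$ with $c\in F$ independently take the value 1 or 3, with mean $2+p_c(F)$. The functions $p_c$, with $|p_c|\le1$, are to be chosen.

The numerator in (13) is the same for every $c\in S$. Up to a common positive factor and a common additive constant, the denominator is

$$d_c(S)=\mathbb E\big[p_c(F)\,w(|S\setminus F|)^2\ \big|\ c\in F\big].$$

Fix $c$ and expand $p_c$ in Walsh functions:

$$p_c(F)=\sum_{E\not\ni c}\hat p_c(E)\prod_{i\in E}\big(2\cdot\mathbf 1\{i\in F\}-1\big).$$

By independence, the coefficient of $\hat p_c(E)$ in $d_c(S)$ vanishes unless $E\subseteq S\setminus\{c\}$. Since $w(j)^2=\int_0^\infty v\,e^{-v}e^{-vj\beta/\alpha}\,dv$, the coefficient for $E=S\setminus\{c\}$ is

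$$\int_0^\infty v\,e^{-v}\Big(\frac{1-e^{-v\beta/\alpha}}2\Big)^{|S|-1}dv>0 .$$

The linear map $\hat p_c\mapsto(d_c(S))_{S\ni c}$ is therefore triangular and invertible.

Choose $p_c$ so that $d_c(\{c\})=0$, and $d_c(S)=-\delta\operatorname{rank}_S(c)$ for $|S|\ge2$, where rank 1 is the earliest. For small $\delta>0$ we have $|p_c|<1$. By (13), the limiting times increase strictly with rank.

The first condition says that $\hat p_c(\emptyset)=0$. Keep this coefficient and replace the others by nearby rationals, which preserves all the strict inequalities. Each class then has variance $\varepsilon$ on a quarter of the special coordinates and $3\varepsilon$ on another quarter.

The covariance spectra thus agree. The centroids have equal norms and lie in the loud eigenspaces, so the classes are congruent. ∎

### E.2 Proof of Result 2(b)

Use the table in Section 3.2, and write $w=w(1)=\alpha/(\alpha+\beta)$. The classes are congruent for the same reason as above.

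In the run on $\{c,c+1\}$, both classes are quiet on block $c$. Each is also quiet on one block where its partner is loud. The numerators in (13) agree, so

$$\frac{\tau_m^{(c+1)}}{\tau_m^{(c)}}\longrightarrow\frac{1+\zeta w^2}{\zeta+w^2}. \tag{14}$$

It remains to bound $w$. Let $X,X'$ be centered Gaussians with variance $3/2$ and correlation $2/3$. Then

$$\beta=(\mathbb E\operatorname{sech}^2X)^2,\qquad\alpha=\operatorname{Cov}(\operatorname{sech}^2X,\operatorname{sech}^2X').$$

The probability density $\frac12\operatorname{sech}^2$ has second moment $\pi^2/12$. Jensen's inequality under this density gives

$$\beta\ge\Big(\frac2{\sqrt{3\pi}}\,e^{-\pi^2/36}\Big)^2>0.245 .$$

Since $\int\operatorname{sech}^4=4/3$, we also have $\mathbb E\operatorname{sech}^4X\le4/(3\sqrt{3\pi})<0.435$. The function $\operatorname{sech}^2$ is even, so its nonconstant Hermite components have degree at least two. Hence

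$$\alpha\le(2/3)^2\operatorname{Var}(\operatorname{sech}^2X)<\tfrac49\,(0.435-0.245).$$

It follows that $\beta/\alpha>2.9$ and $w^2<1/15.21$. With $\zeta=10^{-4}$, the limit in (14) exceeds 15. By (13), the generalization times have the same limiting ratio. ∎

### E.3 Proof of Result 2(c)

For centered classes, case 2 applies with $g=(g_c(0))_{c\in S}$. Let $F$ again be uniform. For $|F|\ge2$, set

$$\zeta_c=q^{-C|F|-\operatorname{rank}_F(c)},$$

where $q$ is a large constant. For $F=\{c\}$, set $\zeta_c=1$.

Only types with $F\supseteq S$ contribute to (13). As $q\to\infty$, the type $F=S$ dominates the denominator. Within a run, the limiting times are therefore proportional to

$$g_c(0)^{-1}\,q^{\operatorname{rank}_S(c)}\,\big(1+O(1/q)\big).$$

For a sufficiently large fixed $q$, all consecutive ratios exceed $Q$. ∎

## F The sum rule

We prove Result 4. With a common centroid and variance, all entries of $K$ are equal, and so are the $\eta_c$. By uniqueness, the matrices $L_c$ in (1) coincide, as do the $R_c$. They solve the one-class system with sample covariance $\sum_cb_c\hat\Sigma_c$.

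This matrix satisfies (5) relative to $\Sigma_b$, so Lemma 2 applies. With $u=1+h^2\tau/\chi$, we obtain

$$e_c(\tau)=\Phi(b)\,(\omega_cu^2-2u)+o(1)$$

uniformly on $[\delta\chi,T_0\chi]$, for every $\delta>0$. If $\omega_c<2$, the last sign change is at $u=2/\omega_c+o(1)$. Otherwise the limit is positive on each such interval, and $\tau_m^{(c)}=o(\chi)$. This proves the formula for $\theta_c$.

**(a)** The definition of $\Sigma_b$ gives $\sum_cb_c\omega_c=1$. Substituting $\omega_c=2/(1+\theta_c)$ gives (3).

**(b)** The same identity gives $\min_c\omega_c\le1\le\max_c\omega_c$. Hence $\min_c\theta_c\le1\le\max_c\theta_c$. Equality on the left holds exactly when every $\omega_c$ equals 1, which is also exactly when all $\theta_c$ coincide.

The functions $b\mapsto\frac1N\operatorname{Tr}\Sigma_b^{-1}$ are convex, with uniformly bounded second derivatives near the simplex. Their limit $\Phi$ is thus convex and differentiable, with $\partial_c\Phi=-\omega_c\Phi$. An interior point of the simplex minimizes $\Phi$ if and only if these partial derivatives agree, that is, if and only if every $\omega_c$ equals 1.

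**(c)** Put $\omega_c^S=2/(1+\theta_c^S)$. By (3), these numbers average to 1 over $c\in S$. Put $\varepsilon_S=q^{|S|-C-1}$ for a large constant $q$. Divide the coordinates into equal blocks of two kinds:

- For each $S$ with $|S|\ge2$, one main block on which every $c\in S$ has variance $\omega_c^S\varepsilon_S$.
- For each such $S$, each $c\in S$ and each class $d\ne c$, one filler block on which $d$ has variance $\omega_c^S\varepsilon_S$.

All unspecified variances, including those of leftover coordinates, equal 1. For each pair $(S,c)$, every class receives the value $\omega_c^S\varepsilon_S$ on exactly one block. The centered classes are therefore congruent.

In the balanced run on $S$, the pooled variance equals $\varepsilon_S$ on the main block of $S$. It is at least a constant times $q\varepsilon_S$ on the main blocks of strict supersets of $S$. Everywhere else some class in $S$ has variance 1, so the pooled variance is at least $1/C$.

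Since $\Sigma_c\preceq|S|\,\Sigma_b$, the main block of $S$ dominates both traces defining $\omega_c$ as $q\to\infty$. Thus $\omega_c\to\omega_c^S$ and $\theta_c\to\theta_c^S$, for all $S$ and $c$ simultaneously. A sufficiently large $q$, independent of $\chi$, gives the prescribed accuracy. ∎
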